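\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\transp}{\mathsf{T}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Concentration and Anticoncentration for Empirical Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the finite-horizon value function of an estimated Markov decision process can attain, up to a constant, the full $\ell_1$ error of a Multinomial or Dirichlet transition estimate. Its greedy policy can lose a constant per step despite logarithmic diameter and polynomially many samples. For discounted values and for the optimal bias, the dimension-free inequality refuted by Qian et al.\ holds with its original constants.
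\end{abstract}

\section{Problem Formulation}
The object of this note is the error
\begin{equation}\label{eq:Y}
Y_n := (\wh p-p)^\transp \wh V,
\end{equation}
where $p$ is one row of the transition kernel of a Markov decision process (MDP), $\wh p$ is its estimate, and $\wh V$ is the optimal value function of the estimated MDP.

The MDP has $N$ states, at most $A$ actions per state, known rewards $r(y,a)\in[0,1]$ and kernel $P$. Neither $r$ nor $P$ depends on time. The estimate $\wh P$ has \emph{independent} rows. Either $\wh P_{y,a}\sim\frac1n\textit{Multinomial}(n,P_{y,a})$ for all $(y,a)$, or $\wh P_{y,a}\sim\textit{Dirichlet}(nP_{y,a})$ on the support of $P_{y,a}$ for all $(y,a)$. A kernel $Q$ is \emph{compatible} if each $Q_{y,a}$ is supported within the support of $P_{y,a}$, as is always true of $\wh P$. The finite-horizon and discounted values of $Q$ are given by $V^Q_0=0$ and
\begin{equation}\label{eq:bellman}
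V^Q_t(y)=\max_a\big\{r(y,a)+Q_{y,a}^\transp V^Q_{t-1}\big\},\qquad
U^Q_\gamma(y)=\max_a\big\{r(y,a)+\gamma\,Q_{y,a}^\transp U^Q_\gamma\big\}.
\end{equation}
We write $\wh V_t$ and $\wh U_\gamma$ when $Q=\wh P$. Let $S$ be the support size of $p$ and let $\spn(v)=\max v-\min v$. If $\spn(\wh V)\le D$, then
\begin{equation}\label{eq:Z}
Y_n\le Z_n:=\max_{v\in[0,D]^S}(\wh p-p)^\transp v=\frac D2\|\wh p-p\|_1 .
\end{equation}

Two classical bounds cover a fixed vector and the worst vector.

\begin{proposition}{\citep{hoeffding,marchal}}\label{prop:fixed}
Let $v$ be deterministic with $\spn(v)\le D$. In both sampling models,\footnote{In the Dirichlet case the cited result gives $\mathbb E\,e^{\lambda(\wh p(B)-p(B))}\le e^{\lambda^2/(8(n+1))}$ for every set $B$, since $\wh p(B)$ is Beta or constant. For $v\in[0,D]^S$, write $v=\int_0^D\ind{v>z}\,dz$ and apply Jensen's inequality and Chernoff's bound.} for every $\varepsilon>0$,
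\[
\mathbb P\big((\wh p-p)^\transp v\ge\varepsilon\big)\le e^{-2n\varepsilon^2/D^2}.
\]
\end{proposition}

\begin{proposition}{\citep{weissman}}\label{prop:weissman}
In the Multinomial model, for every $\varepsilon>0$,
\[
\mathbb P\big(\|\wh p-p\|_1\ge\varepsilon\big)\le 2^S e^{-n\varepsilon^2/2}.
\]
\end{proposition}

\citet[Lem.~C.2]{agrawal} claimed that the worst vector is no worse than a fixed one. In the form given by \citet[Lem.~3]{qian}, the claim is
\begin{equation}\label{eq:claim}
\mathbb P\Big(Z_n\ge D\sqrt{\ln(1/\delta)/(2n)}\Big)\le\delta .
\end{equation}
It is refuted by the following result.

\begin{proposition}{\citep[Thm.~6, read with $D=2$]{qian}}\label{prop:qian}
Let $p$ be uniform and $\wh p$ Multinomial. As $n\to\infty$, $\sqrt n\|\wh p-p\|_1$ converges in law to a variable that is at least $\sqrt{2(S-1)/\pi}-\sqrt{2\ln(2/\delta)}$ with probability at least $1-\delta$.
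\end{proposition}

\textit{A stronger counterexample.}
Prop.~\ref{prop:qian} lets an adversary choose $v$ after seeing $\wh p$. In reinforcement learning, $v$ comes from dynamic programming, and $D$ is a bound on its span such as the diameter \citep{jaksch}. The factor $\sqrt S$ could therefore be an artifact of Eq.~\ref{eq:Z}. We ask whether the lower bound can be extended from $Z_n$ to $Y_n$.

For discounted values, $\wh U_\gamma$ depends on $\wh p$ through one scalar. A net over that scalar removes $\sqrt S$ at the price of logarithms \citep{agarwal,cui}. For later work on discounted and average-reward problems, see \citet{zurek24,zurek26}. For a finite horizon $H$ there are $H$ scalars. The sample complexity of \citet{cui} then gains a factor of up to $\min\{N,H\}$, and the error bound of \citet{yin} has an additive term that grows with $\sqrt N$.

The closest lower bounds leave our question open. \citet[Thm.~3.1]{yin} attain the $\ell_1$ error with a supremum over all policies, which is again an adversarial choice. \citet[Thm.~14]{zurek24} make average-reward planning fail in an MDP of diameter $n$, because the estimated span becomes large.

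We show that the answer depends on the criterion. The lower bound extends to finite-horizon optimal values, with bounded span and logarithmic diameter (Sec.~\ref{sec:finite}). It does not extend to discounted values or to the optimal bias, for which Eq.~\ref{eq:claim} is true with $Y_n$ in place of $Z_n$ (Sec.~\ref{sec:discounted}).

\section{Theoretical Analysis (the finite-horizon case)}\label{sec:finite}
The plan is to make value iteration compute a maximizer of Eq.~\ref{eq:Z}. A trajectory forgets its past whenever it passes through the row $p$, except for the number of steps that remain. We use that number as memory. Each residue class of time examines one coordinate of $\wh p$, and at one chosen time the answers are assembled into a single vector. This is in the spirit of overfitting examples in stochastic convex optimization \citep{feldman,amir}.

We call an MDP \emph{regular} if
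\begin{itemize}
\item every state can be reached from every other in at most $\lceil\log_2N\rceil$ deterministic steps, and
\item $\spn(V^Q_t)\le1$ for every $t$ and every compatible $Q$.
\end{itemize}
All our examples are regular, so $D=1$ in this section.

It is convenient to describe them as \emph{cost models}. In a cost model each action has a cost $c(y,a)\in[0,1]$, and each state has at least one free action. A prize $\Phi(y)\in\{0,1\}$ is collected in the final state. Actions that are not deterministic lead only to states with $\Phi=0$. The values are
\[
W^Q_0=\Phi,\qquad W^Q_t(y)=\max_a\big\{-c(y,a)+Q_{y,a}^\transp W^Q_{t-1}\big\}.
\]
Reward shaping \citep{ng} turns such a model into an MDP.

\begin{lemma}\label{lem:reduction}
In a cost model, $0\le W^Q_t\le1$. Adding two deterministic actions per state, of value at most $0$, and choosing suitable rewards gives a regular MDP such that
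\[
V^Q_t(y)=\tfrac13\big(W^Q_t(y)-\Phi(y)+2t\big)
\]
for every compatible $Q$. The same relation holds for the value of each action and of each Markov policy.
\end{lemma}

From now on $W_t=W_t^{\wh P}$, and $t$ counts the steps that remain. We use three components, in which all moves are free.
\begin{itemize}
\item A \emph{root} $s$ has a single action, which leads to a \emph{leaf} $x\in[S]=\{1,\dots,S\}$ with probability $p_x$. We set $u_t=\sum_x\wh p_xW_t(x)$ for $t\ge1$, and $u_t=0$ for $t\le0$.
\item A \emph{corridor} is a path $\dots\to w_4\to w_3\to w_2=s$. A move into $w_d$, made with $t$ steps to go, is worth $u_{t-d}$.
\item A \emph{timer} for an $\ell$-periodic function $f:\mathbb Z\to\{0,1\}$ is a cycle $z_i\to z_{i+1}$, with $i\in\mathbb Z/\ell\mathbb Z$ and $\Phi(z_i)=f(i)$. A move into $z_1$, made with $t$ steps to go, is worth $f(t)$. We say that it \emph{pays} $f(t)$. Entering elsewhere gives the shifts of $f$.
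\end{itemize}
Only timers carry prizes. The state at which a move enters a timer has no prize if that move pays $0$ at $t=1$.

In the basic model each leaf $x$ has three actions, specified by integers $d_x,d'_x,\ell_1,\ell_2\ge2$ and a periodic function $f_x$.
\begin{itemize}
\item \emph{Retry} is free and moves into $w_{d_x}$.
\item \emph{Stop} is free and moves into a timer that pays $f_x(t)$.
\item \emph{Bet} costs $3/4$ and has three equally likely outcomes: $w_{d'_x}$, a timer that pays $\ind{\ell_1\mid t}$, and another timer that pays $\ind{\ell_2\mid t}$.
\end{itemize}
A bet is useless until both timers pay, which first happens at $H=\operatorname{lcm}(\ell_1,\ell_2)$. At that time each leaf reads its own entry of the sequence $(u_t)$.

\begin{lemma}\label{lem:read}
Suppose that an integer $L$ divides $H$ and every $d_x$, and that $f_x(t)=0$ whenever $L\mid t$. With probability at least $1-3Se^{-n/72}$, every leaf $x$ satisfies
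\begin{align}
W_t(x)&=\max\{u_{t-d_x},f_x(t)\} &&\text{for }1\le t<H,\label{eq:before}\\
\big|W_H(x)-\tfrac b4\big|&\le\tfrac12\big|u_{H-d'_x}-b\big| &&\text{for }b\in\{0,1\}.\label{eq:read}
\end{align}
\end{lemma}

It remains to choose the delays and the timers so that $u_{H-d'_x}$ records whether $p_x$ was overestimated. We do this in two ways.

\begin{theorem}\label{thm:anti}
Let $S\ge2$. In each case below there is a regular MDP with at most five actions per state, having $p$ as a row and not depending on $n$, such that the stated bound holds with probability at least $1-3Se^{-n/72}$.
\begin{enumerate}
\item[(a)] Let $p$ be uniform. The MDP has $9S+7$ states and, for $H=(S+1)(5S+6)$ and every $n\le S$, in the Multinomial model,
\[
(\wh p-p)^\transp\wh V_H\ \ge\ \frac{Z_n}{13}\ \ge\ \frac1{13}\Big(1-\frac nS\Big).
\]
\item[(b)] Let $p$ and $\varepsilon>0$ be arbitrary. For some $H$ and every $n$, in both sampling models,
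\[
(\wh p-p)^\transp\wh V_H\ \ge\ \frac{Z_n}{12}-\varepsilon .
\]
\end{enumerate}
\end{theorem}

By Eq.~\ref{eq:Z}, both bounds are optimal up to a constant factor. Part (a) gives a constant error with $n=\lfloor S/2\rfloor=\Theta(N)$ samples per row and $H=O(N^2)$. It therefore rules out any bound of order $N^{\alpha}\,\mathrm{polylog}(N,H,n)/\sqrt n$ with $\alpha<1/2$ for regular MDPs. Part (b), applied with $\varepsilon=1/n$, transfers Prop.~\ref{prop:qian} to value functions, although it uses a number of auxiliary states exponential in $S$.

So far the error occurs at a single time, and it might not affect decisions. The next result shows that it can. A \emph{plug-in policy} plays, with $t$ steps to go, an action that attains the maximum defining $\wh V_t$. The \emph{loss} of a policy from $y$ is $V^P_H(y)$ minus its expected reward over $H$ steps under $P$.

\begin{theorem}\label{thm:planning}
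For every sufficiently large $n$ there are a regular MDP, an initial state and a horizon $H$, with
\[
N=O(n^5\log^2n),\qquad A=O(\log n),\qquad H=\Theta(n^2\log n),
\]
such that, in the Multinomial model, with probability at least $0.9$ every plug-in policy has loss at least $H/150$.
\end{theorem}

In this example value iteration builds a Bloom filter \citep{bloom} of the observed leaves. In the estimated MDP every draw passes the filter, so a fresh draw is worth paying for. In the true MDP almost no draw passes, and the policy keeps paying.

Thus finite-horizon plug-in planning needs $N^{1/5-o(1)}$ samples per row to reach a small constant loss per step in regular MDPs. We do not claim that the exponent is sharp: the upper bound obtained from Prop.~\ref{prop:weissman} has exponent $1$. Also, $H$ is much larger than $n$ here, so the result does not bear on worst-case rates of the form $\sqrt{H^3/n}$.

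\section{Theoretical Analysis (the discounted case)}\label{sec:discounted}
We now show that the lower bound cannot be extended to discounted values. Following \citet{cui}, we compare $\wh U_\gamma$ with the value of an MDP that has the true row $p$ and a shifted reward. They take a union bound over a net of shifts. We observe that each tail event needs only one shift, much as for monotone $M$-estimators \citep{huber}.

\begin{lemma}\label{lem:halfspace}
Let $\gamma\in[0,1)$ and suppose that $\spn(U^Q_\gamma)\le D$ for all compatible $Q$. Fix compatible values for all rows other than $p$, and let $U^q$ be the discounted value when $p$ is replaced by a compatible row $q$. For every $\varepsilon>0$ and $\sigma\in\{-1,1\}$ there is a vector $v$ with $\spn(v)\le D$ such that, for all such $q$,
\[
\sigma(q-p)^\transp U^q\ge\varepsilon\quad\Longrightarrow\quad\sigma(q-p)^\transp v\ge\varepsilon .
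\]
\end{lemma}

Since $v$ does not depend on $q$, Prop.~\ref{prop:fixed} applies with no loss in the constants.

\begin{theorem}\label{thm:discounted}
Under the span assumption of Lem.~\ref{lem:halfspace}, in both sampling models, for $\sigma\in\{-1,1\}$ and $\delta\in(0,1)$,
\[
\mathbb P\Big(\sigma(\wh p-p)^\transp\wh U_\gamma\ge D\sqrt{\ln(1/\delta)/(2n)}\Big)\le\delta .
\]
If the assumption holds for all $\gamma\in[0,1)$, the same bound holds with the optimal bias of the estimated MDP in place of $\wh U_\gamma$.
\end{theorem}

It follows that the MDP of Thm.~\ref{thm:planning} is easy to solve from the same samples.

\begin{corollary}\label{cor:planning}
In a regular MDP, let $D=\lceil\log_2N\rceil$ and $\gamma=1-1/H$. With probability at least $1-\delta$, every policy that is greedy for $\wh U_\gamma$ has, from every state, loss at most
\[
2D+HD\sqrt{2\ln(2NA/\delta)/n}.
\]
\end{corollary}

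On that MDP, optimizing the actual $H$-step objective in the estimated model loses $\Omega(1)$ per step. Optimizing the discounted objective loses $O(n^{-1/2}\log^{3/2}n)$ per step. Shortening the planning horizon is known to reduce overfitting \citep{jiang}, but here the two planners have the same effective horizon. Note finally that Thm.~\ref{thm:discounted} uses the independence of the rows. It does not by itself repair a regret analysis, in which sample sizes are chosen adaptively.

\clearpage
\appendix
\section{Proofs for the finite-horizon scenario}
This appendix proves the statements of Sec.~\ref{sec:finite} in order.

\subsection{Proof of Lem.~\ref{lem:reduction}}
Costs are nonnegative and each state has a free action, so $0\le W^Q_t\le1$ by induction.

Number the states modulo $N$. Add the moves $i\to2i$ and $i\to2i+1$, each of cost $1$. They have value at most $0$, so $W^Q_t$ is unchanged. In $\ell$ such moves one can go from $i$ to $2^\ell i+j$ for any $0\le j<2^\ell$. This covers all states when $\ell=\lceil\log_2N\rceil$.

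Define
\[
r(y,a)=\tfrac13\big(2-c(y,a)+P_{y,a}^\transp\Phi-\Phi(y)\big)\in[0,1].
\]
Each action is deterministic or leads only to states without a prize. Hence $Q_{y,a}^\transp\Phi=P_{y,a}^\transp\Phi$ for every compatible $Q$. The claimed relation holds at $t=0$. If it holds at $t-1$, then
\[
r(y,a)+Q_{y,a}^\transp V^Q_{t-1}=\tfrac13\big(-c(y,a)+Q_{y,a}^\transp W^Q_{t-1}-\Phi(y)+2t\big).
\]
Maximizing over $a$ completes the induction, and the same calculation applies to a fixed policy. In particular $\spn(V^Q_t)\le2/3$. \qed

\subsection{Proof of Lem.~\ref{lem:read}}
Apply Prop.~\ref{prop:fixed} with $\varepsilon=1/12$ to each outcome of each bet. With probability at least $1-3Se^{-n/72}$, all these outcomes have estimated probability at least $1/4$, and hence at most $1/2$. We work on this event.

For $1\le t<H$ at least one of the two timers pays $0$. A bet is then worth at most $3/4-3/4=0$, which proves Eq.~\ref{eq:before}. By induction, Eq.~\ref{eq:before} gives $u_t=0$ for every multiple $t<H$ of $L$. So retry and stop are both worth $0$ at $t=H$, and
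\[
W_H(x)=\max\big\{0,\ \tfrac14-\alpha(1-u)\big\},
\]
where $u=u_{H-d'_x}\in[0,1]$ and $\alpha\in[1/4,1/2]$ is the estimated probability of $w_{d'_x}$. It follows that $0\le\frac14-W_H(x)\le\frac12(1-u)$ and $0\le W_H(x)\le\frac u4$. These give Eq.~\ref{eq:read} for $b=1$ and $b=0$. \qed

\subsection{Proof of Thm.~\ref{thm:anti}}
In both parts $L=S+1$, and we work on the event of Lem.~\ref{lem:read}. Let $b\in\{0,1\}^S$ be any maximizer in Eq.~\ref{eq:Z}. Leaves carry no prize and $\wh p-p$ sums to zero, so Lem.~\ref{lem:reduction} and Eq.~\ref{eq:read} give
\begin{equation}\label{eq:transfer}
(\wh p-p)^\transp\wh V_H=\frac13\sum_x(\wh p_x-p_x)W_H(x)\ \ge\ \frac{Z_n}{12}-\frac16\sum_x|\wh p_x-p_x|\,\big|u_{H-d'_x}-b_x\big| .
\end{equation}

\textit{Part (a).} Take
\[
\ell_1=L,\qquad\ell_2=5L+1,\qquad d_x=L,\qquad d'_x=2L-x,\qquad f_x(t)=\ind{t\equiv x\bmod L}.
\]
Then $H=L(5L+1)$ and the assumptions of Lem.~\ref{lem:read} hold. Each $f_x$ is a shift of the first timer and needs no new states. There are $S$ leaves, $2L-2$ corridor states including the root, and $6L+1$ timer states, for a total of $9S+7$.

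Let $1\le t<H$ with $t\equiv x\bmod L$. By Eq.~\ref{eq:before}, leaf $x$ has value $1$ and every other leaf has value $u_{t-L}$. Thus $1-u_t=(1-\wh p_x)(1-u_{t-L})$. Since $H-d'_x=x+(5L-1)L$, we obtain
\[
u_{H-d'_x}=1-(1-\wh p_x)^{5L}.
\]
If $\wh p_x>0$, then $\wh p_x\ge1/n\ge1/S=p_x$. So $b_x=\ind{\wh p_x>0}$ is a maximizer, and $|u_{H-d'_x}-b_x|\le e^{-5}b_x$. The last sum in Eq.~\ref{eq:transfer} is therefore at most $e^{-5}Z_n$, and $\frac1{12}-\frac{e^{-5}}6>\frac1{13}$. Finally, at most $n$ leaves are observed, so $Z_n=1-\frac1S\sum_xb_x\ge1-n/S$.

\textit{Part (b).} Choose an integer $m\ge S/\varepsilon^2$. Set $K=m+1$, $B=K^S$ and
\[
\ell_1=\ell_2=H=L(m+2)B,\qquad d_x=L(B+K^{x-1}),\qquad t_x=x+L\big((m+1)B-1\big),
\]
and let $d'_x=H-t_x\ge2$. For $j\in[S]$ and a vector $\nu$ of $S$ nonnegative integers with sum $|\nu|$, define
\[
\tau_j(\nu)=t_j-\sum_x\nu_xd_x=t_j-L\Big(|\nu|B+\sum_x\nu_xK^{x-1}\Big).
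\]
This is the time that remains after starting at $t_j$ and retrying $\nu_x$ times from each leaf $x$.

If $|\nu|\le m$, then $\sum_x\nu_xK^{x-1}\le B-1$, so $1\le\tau_j(\nu)<H$. On this range the map $(j,\nu)\mapsto\tau_j(\nu)$ is injective. Indeed, the residue modulo $L$ gives $j$, and the last $S$ digits of $(t_j-\tau_j(\nu))/L$ in base $K$ give $\nu$. If $|\nu|=m+1$, then $\tau_j(\nu)\le j-L<0$.

All leaves use the same $H$-periodic function $f$. For $1\le t\le H$, set $f(t)=1$ exactly when $t=\tau_j(\nu)$ for some $j$ and $\nu$ with $|\nu|=m$ and $\nu_j>mp_j$. No such $t$ is a multiple of $L$, so Lem.~\ref{lem:read} applies. Writing $e_x$ for the $x$-th unit vector, Eq.~\ref{eq:before} gives
\[
u_{\tau_j(\nu)}=
\begin{cases}
\ind{\nu_j>mp_j}&\text{if }|\nu|=m,\\[2pt]
\sum_x\wh p_x\,u_{\tau_j(\nu+e_x)}&\text{if }|\nu|<m.
\end{cases}
\]
Hence, with $\wh p$ held fixed, $u_{t_j}=\mathbb P(X_j>mp_j)$ for $X_j\sim\textit{Binomial}(m,\wh p_j)$.

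Take $b_j=\ind{\wh p_j>p_j}$. Then $|u_{t_j}-b_j|\le\mathbb P(|X_j/m-\wh p_j|\ge|\wh p_j-p_j|)$, and Markov's inequality yields
\[
|\wh p_j-p_j|\,|u_{t_j}-b_j|\le\mathbb E|X_j/m-\wh p_j|\le\sqrt{\wh p_j/m}.
\]
By the Cauchy--Schwarz inequality, the last sum in Eq.~\ref{eq:transfer} is at most $\sqrt{S/m}\le\varepsilon$. \qed

\subsection{Proof of Thm.~\ref{thm:planning}}
\textit{Construction.} Set
\[
k=\lceil3\log_2n\rceil,\quad J=16nk,\quad L=8J+1,\quad T=(5n+1)L,\quad S=64nT,\quad H=3T+1.
\]
Since $T=\Theta(n^2\log n)$, we have $2^k\ge64T$ for large $n$. Each $x\in[S]$ has $k$ \emph{labels} $h_1(x),\dots,h_k(x)\in[J]$, chosen below.

The cost model has \emph{blocks} $g=0,\dots,T$. Block $g$ has its own root $s^g$, its own $S$ equally likely leaves, and its own corridor $w^g_{2L-1}\to\dots\to w^g_2=s^g$. Let $u^g_t$ be the corresponding sequence. In block $g$, the \emph{phase} of time $t$ is $(t-2g)\bmod L$. Define
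\[
t_g=T+2g,\qquad \phi_g(b)=(g\bmod8)J+b\in\{1,\dots,L-1\}\quad\text{for }b\in[J].
\]
Leaf $x$ of block $g$ has the following actions.
\begin{itemize}
\item \emph{Retry} is free and moves into $w^g_L$.
\item For $i\in[k]$, \emph{stop}$_i$ is free and moves into a timer that pays $1$ exactly at the times of phase $\phi_g(h_i(x))$.
\item If $g\ge1$, \emph{switch} costs $1/8$ and moves to $s^{g-1}$. It is worth $u^{g-1}_{t-2}-1/8$.
\item \emph{Bet} costs $13/16$. With probability $1/2$ it moves into a timer that pays $\ind{t\equiv t_g\bmod H}$. Otherwise it picks $i\in[k]$ uniformly and moves into $w^g_{2L-\phi_g(h_i(x))}$.
\end{itemize}
Two timers, of lengths $L$ and $H$, serve all blocks. Since $1<t_g<H$, no bet leads to a state with a prize. Lem.~\ref{lem:reduction} therefore gives a regular MDP with $A\le k+5$ and
\[
N=(T+1)(S+2L-2)+L+H=O(n^5\log^2n).
\]

\textit{Choice of the labels.} Within a block, call a leaf \emph{seen} if it occurs among the $n$ samples of the root. Call a label \emph{marked} if it belongs to a seen leaf. At most $nk=J/16$ labels are marked. Call $x$ \emph{accepted} if $h_i(x)$ is marked for more than $k/2$ indices $i$, and \emph{rejected} otherwise. Let $\rho_g$ be the fraction of accepted leaves in block $g$.

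Draw all labels uniformly, independently of each other and of the samples of the roots. Condition on the samples of $s^g$ and on the labels of its seen leaves. An unseen leaf is then accepted with probability at most $2^k16^{-k/2}=2^{-k}$. Thus
\[
\mathbb E\rho_g\le \frac nS+2^{-k}\le\frac1{32T}.
\]
We can therefore fix the labels so that $\mathbb E\sum_{g=1}^T\rho_g\le1/32$, where the expectation is now over the samples only. By Markov's inequality, $\sum_{g=1}^T\rho_g\le1/2$ with probability at least $15/16$.

Each bet has at most $k+1$ outcomes. By Prop.~\ref{prop:weissman}, all bet rows are estimated within $1/8$ in $\ell_1$, except with probability at most $(T+1)S\,2^{k+1}e^{-n/128}=o(1)$. In that case the probability of any set of outcomes of a bet is estimated within $1/16$. For large $n$ the two events hold together with probability at least $0.9$, and we assume both from now on.

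\textit{Values before time $t_g$.} Say that a phase is marked in block $g$ if it equals $\phi_g(b)$ for a label $b$ marked in that block. Define
\[
\psi_g(\phi)=\max\Big(\{0\}\cup\big\{1-\tfrac{g-g'}8:\ g'\le g,\ \phi\text{ is marked in block }g'\big\}\Big).
\]
We claim that $u^g_t\le\psi_g(\phi)$ whenever $t<t_g$ has phase $\phi$ in block $g$. This is clear for $t\le0$. We proceed by induction on $t$, for all blocks at once. Only seen leaves contribute to $u^g_t$, so it suffices to bound each action at a seen leaf.
\begin{itemize}
\item A stop pays $1$ only if $\phi$ is marked in block $g$, and then $\psi_g(\phi)=1$.
\item Retry is worth $u^g_{t-L}\le\psi_g(\phi)$.
\item The time $t-2<t_{g-1}$ has phase $\phi$ in block $g-1$. So switch is worth at most $\psi_{g-1}(\phi)-1/8\le\psi_g(\phi)$.
\item The timer of the bet pays $0$, so bet is worth at most $9/16-13/16<0$.
\end{itemize}
This proves the claim.

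Phase $0$ is never marked, and $\phi_g(b)$ can be marked only in blocks $g'\equiv g\bmod8$. Put $t_{g,b}=t_g-2L+\phi_g(b)$. The claim gives
\begin{equation}\label{eq:zero}
u^g_{t_g-L}=0,\qquad\text{and}\qquad u^g_{t_{g,b}}=0\ \text{ if $b$ is not marked in block }g.
\end{equation}

Suppose instead that $b$ is marked in block $g$. At every time $t\ge1$ of phase $\phi_g(b)$, some leaf of estimated probability at least $1/n$ can stop and collect $1$. All other leaves can retry. Hence $1-u^g_t\le(1-1/n)(1-u^g_{t-L})$. Since $t_{g,b}-(5n-1)L\ge1$, we may apply this inequality $5n$ times to get
\begin{equation}\label{eq:one}
u^g_{t_{g,b}}\ge1-e^{-5}\ \text{ if $b$ is marked in block }g.
\end{equation}

\textit{Decisions at time $t_g$.} Now the timer of the bet pays $1$, and the outcome of the bet with label $b$ is worth $u^g_{t_{g,b}}$. All labels of a seen leaf are marked. By Eq.~\ref{eq:one}, its bet is worth at least $3/16-e^{-5}>1/8$. Consequently $u^g_{t_g}>1/8$ for every $g$.

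Consider a rejected leaf of a block $g\ge1$ at time $t_g$. The phase is $0$, so every stop is worth $0$. Retry is worth $0$ by Eq.~\ref{eq:zero}. The outcomes of its bet with an unmarked label have true probability at least $1/4$, and hence estimated probability at least $3/16$. They are worth $0$ by Eq.~\ref{eq:zero}, so the bet is worth at most $0$. The two actions added in Lem.~\ref{lem:reduction} are also worth at most $0$. Switch is worth $u^{g-1}_{t_{g-1}}-1/8>0$. It is thus the unique maximizer, and every plug-in policy plays it.

\textit{Loss under $P$.} Start from $s^T$ with $H$ steps to go. The first step reaches a uniform leaf of block $T$ at time $t_T$. A switch from block $g$ at time $t_g$ leads to a uniform leaf of block $g-1$ at time $t_{g-1}$. With probability at least $1-\sum_{g=1}^T\rho_g\ge1/2$, the policy meets a rejected leaf in each of the blocks $T,\dots,1$ and pays $T/8$ in total.

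Its value in the cost model is therefore at most $1-T/16$, while the optimal value is at least $0$. By Lem.~\ref{lem:reduction} with $Q=P$, its loss is at least $(T/16-1)/3$. This exceeds $H/150$ for large $n$. \qed

\section{Proofs for the discounted scenario}

\subsection{Proof of Lem.~\ref{lem:halfspace}}
Let $(s,a)$ be the pair whose row is $p$, and put $\theta(q)=\sigma(q-p)^\transp U^q$. The contraction property gives $\|U^q-U^{q'}\|_\infty\le\|q-q'\|_1/(1-\gamma)^2$, so $\theta$ is continuous. Also $\theta(p)=0$. If $\theta<\varepsilon$ everywhere, take $v=0$.

Otherwise, let $v$ be the discounted value of the MDP in which $(s,a)$ has row $p$ and reward $r(s,a)+\gamma\sigma\varepsilon$, the other rows being the fixed ones. This vector does not depend on $q$.

Suppose that $\theta(q)\ge\varepsilon$. By continuity there is $\lambda\in(0,1]$ such that the compatible row $q'=p+\lambda(q-p)$ satisfies $\theta(q')=\varepsilon$. Then
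\[
r(s,a)+\gamma\,(q')^\transp U^{q'}=r(s,a)+\gamma\sigma\varepsilon+\gamma\,p^\transp U^{q'}.
\]
So $U^{q'}$ solves the Bellman equation that defines $v$. By uniqueness $v=U^{q'}$, and in particular $\spn(v)\le D$. Finally, $\sigma(q-p)^\transp v=\theta(q')/\lambda\ge\varepsilon$. \qed

\subsection{Proof of Thm.~\ref{thm:discounted}}
Condition on all rows of $\wh P$ other than $\wh p$. This leaves the law of $\wh p$ unchanged and makes the vector $v$ of Lem.~\ref{lem:halfspace} deterministic. By Prop.~\ref{prop:fixed}, for every $\varepsilon>0$,
\[
\mathbb P\big(\sigma(\wh p-p)^\transp\wh U_\gamma\ge\varepsilon\big)\le e^{-2n\varepsilon^2/D^2},
\]
which is the first statement.

As $\gamma\to1$, a finite MDP satisfies $\wh U_\gamma=\wh g/(1-\gamma)+\wh h+o(1)$, where $\wh g$ and $\wh h$ are its optimal gain and bias \citep[Chs.~8 and~10]{puterman}. The span bound forces $\wh g$ to be a constant vector. Hence $(\wh p-p)^\transp\wh U_\gamma\to(\wh p-p)^\transp\wh h$. For $0<\varepsilon'<\varepsilon$, Fatou's lemma gives $\mathbb P(\sigma(\wh p-p)^\transp\wh h\ge\varepsilon)\le e^{-2n(\varepsilon')^2/D^2}$. Letting $\varepsilon'\to\varepsilon$ concludes the proof. \qed

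\subsection{Proof of Cor.~\ref{cor:planning}}
For any states $y,y'$ and any compatible $Q$, a deterministic path of length at most $D$ gives $U^Q_\gamma(y)\ge\gamma^DU^Q_\gamma(y')\ge U^Q_\gamma(y')-D$. So Thm.~\ref{thm:discounted} applies. By a union bound, with probability at least $1-\delta$, all pairs satisfy
\[
\big|(\wh P_{y,a}-P_{y,a})^\transp\wh U_\gamma\big|\le\varepsilon:=D\sqrt{\ln(2NA/\delta)/(2n)}.
\]
Since $1-\gamma=1/H$, Eq.~\ref{eq:bellman} then gives
\begin{align*}
r(y,a)+P_{y,a}^\transp\wh U_\gamma-\wh U_\gamma(y)&\le\tfrac1H\max\wh U_\gamma+\varepsilon&&\text{for every }a,\\
r(y,a)+P_{y,a}^\transp\wh U_\gamma-\wh U_\gamma(y)&\ge\tfrac1H\min\wh U_\gamma-\varepsilon&&\text{for every greedy }a.
\end{align*}
Sum these along $H$ steps from $y_0$ and take expectations under $P$. Every policy earns at most $\wh U_\gamma(y_0)+D+H\varepsilon$, and a greedy policy earns at least $\wh U_\gamma(y_0)-D-H\varepsilon$. The difference is the stated bound. \qed

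\end{document}
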